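\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\EQ}{\mathsf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\be}{\mathbf e}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\CADD}{\mathrm{CADD}}
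\newcommand{\SADD}{\mathrm{SADD}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Lifting Stopping Rules from a Finite Alphabet\\
for Minimax Change-Point Detection from Dictionary Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream is monitored for a change, and its two regimes are known only through the means and
covariances of $s$ features. We show that this description is equivalent, up to universal
constants, to a fully specified pair of laws on at most $s+1$ letters. No rule can guarantee more
than is possible for the letters. Conversely, every stopping rule for the letters lifts to the
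stream. For any $\rho\in(0,1)$, the lift multiplies the false-alarm probability by at most
$\rho^{-2}$, and it multiplies the probability of not having stopped by at most $(1-\rho)^{-2}$,
at every time and under every sequence of regimes. For non-randomised rules these constants are
best possible. At every false-alarm level, the minimax delays in the senses of Lorden, Pollak and
Shiryaev are within $27(1+2/J)$ of the optimal delays for the letters, where $J$ is the
information functional of the description. The order of this term cannot be improved. The features
may be unbounded and the observations dependent.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A dictionary $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_s)^\top$ is evaluated on a stream
$x_1,x_2,\dots$. Its mean and covariance are $(\bu_0,\bC_0)$ before an unknown time $\tau$ and
$(\bu_1,\bC_1)$ from then on. Put
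\[
\bY=\bu_1-\bu_0,\qquad J=\bY^\top(\bC_0+\bC_1)^{-1}\bY .
\]
From these moments \citet{zab} forms the increment
$\Lambda=\bY^\top(\bC_0+\bC_1)^{-1}\{\boldsymbol\varphi-\frac12(\bu_0+\bu_1)\}$. His main result,
Theorem~5.1 of that paper, assumes a bounded dictionary and independent observations with
densities $f_0$ and $f_1$. It bounds the false alarms and the mean delay of the CUSUM,
Shiryaev--Roberts and Shiryaev rules run on $\theta_0\Lambda$, where $\theta_0>0$ solves
$\E_{f_0}e^{\theta_0\Lambda}=1$. Asymptotically these rules are slower than an oracle by a factor
of at most $1/e(s)$, where
\[
e(s)=\theta_0\,\E_{f_1}\Lambda\big/\Dkl(f_1\Vert f_0).
\]

That theorem does not say what the moments allow. The root $\theta_0$ requires the whole
pre-change law, dependence is left open, and the rules are not shown to be optimal in any class.
In fact $e(s)$ can be arbitrarily small when the dictionary loses no information at all
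(Example~\ref{ex:three}). This paper determines, up to universal constants, what any stopping rule
can guarantee from the four moments.

\subsection{Contributions}

\begin{itemize}
\item \emph{One finite experiment governs all stopping rules.} The moments determine a pair of
laws on at most $s+1$ letters. Every rule for that pair, however constructed, lifts to the stream.
Its false-alarm probability and the whole tail of its alarm time are preserved up to constants
that depend on neither $s$, the moments, the time nor the rule
(Theorem~\ref{thm:main}(a),(b)). This is the main result.
\item \emph{The constants are sharp.} The trade-off $\bigl(\rho^{-2},(1-\rho)^{-2}\bigr)$ cannot
be improved by any non-randomised construction, and randomisation cannot bring both constants
below $2$ (Theorem~\ref{thm:main}(c)).
\item \emph{The minimax delay is determined at every false-alarm level.} For the three classical
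criteria it exceeds the optimum for the letters by at most $27(1+2/J)$. There are descriptions
with arbitrarily small $J$ for which the excess is at least $\frac16(1+2/J)$
(Theorem~\ref{thm:main}(d)).
\item \emph{Boundedness, independence and the root $\theta_0$ are not needed.} Only conditional
means and covariances enter. The resulting efficiency factor has the same local limit as $e(s)$.
Unlike $e(s)$, it never falls when a feature is added, and it tends to one as the dictionary is
completed (Theorem~\ref{thm:main}(e)).
\end{itemize}

\subsection{What is not claimed}

\begin{remark}[Scope]
(i)~The moments are given, and the effect of estimating them is not studied.
(ii)~``Minimax'' refers to all feature streams in $\R^s$ that fit the description. A rule that
also uses $f_0$, or the range of $\boldsymbol\varphi$, can be faster on a particular pair
(Example~\ref{ex:shift}).
(iii)~Under dependence the constraints are on conditional moments, not only on marginal ones.
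(iv)~The lifted rules are explicit, but they are not scalar recursions, and no claim is made about
their computational cost. The constant $27$ has not been optimised.
\end{remark}

\subsection{Related work}

The three delay criteria are due to \citet{lorden}, \citet{pollak} and \citet{shiryaev}; see
\citet{lai} and \citet{tnb} for the general theory. When the laws are known and only the increment
is restricted to a linear class, \citet{cooper} find the asymptotically best increment by convex
programming.

For uncertainty classes, \citet{uvm} reduce the problem exactly to a least favourable pair under
joint stochastic boundedness. That condition can fail for moment classes \citep{magesh}, and
Theorem~\ref{thm:main}(c) rules out a lossless reduction of the kind studied here. Without the
condition, \citet{molloy} obtain first-order minimax rules. \citet{shin} construct detectors for
composite classes, and \citet{liang} and \citet{ram} treat changes in a mean. The optimality
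statements of these four papers concern the mean delay as false alarms become rare. For tests
between moment classes, error exponents are studied by \citet{pandit}.

The letter pair has several antecedents. For $s=1$ it is the two-point pair by which
\citet{nishiyama} minimise the divergence under given means and variances. In general it is
obtained by the simultaneous diagonalisation behind the reverse test of \citet{matsumoto}. Its
divergence $D_s$ is the spectral divergence of \citet{bach}, who proves that it is a lower bound
on $\Dkl$, monotone in the features and tight for rich ones. Bach's quadratic potentials, inserted
into a standard CUSUM argument, would already give the first-order delay $(\log\gamma)/D_s$ at run
length $\gamma$. We claim no novelty for that constant or for those properties. What is new, to our
knowledge, is the non-asymptotic reduction of arbitrary stopping rules, its sharp constants and
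the uniform additive bound.

The proofs use three known ideas. A multilinear polynomial has the same second moment in any two
ensembles with matching covariances \citep{moo}. A sequential test can be represented by its
conditional rejection probability \citep{rrlk}. A detector can be made by restarting a one-sided
test \citep{lorden}.

\section{Setting and the class of procedures}

\subsection{Model, metrics, assumptions}

Write $\bz_n=\boldsymbol\varphi(x_n)\in\R^s$, and let $\F_n$ be generated by
$\bz_1,\dots,\bz_n$. The following assumption is in force throughout.

\begin{assumption}[Moments]
$\bC_0\succ0$, $\bC_1\succeq0$ and $\bY\ne\mathbf 0$.
\end{assumption}

For a \emph{regime sequence} $\sigma\in\{0,1\}^{\mathbb N}$, let $\cP_\sigma$ be the set of laws
of $(\bz_n)$ under which, almost surely,
\[
\E[\bz_n\mid\F_{n-1}]=\bu_{\sigma_n},\qquad
\operatorname{Cov}(\bz_n\mid\F_{n-1})\preceq\bC_{\sigma_n},\qquad n\ge1 .
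\]
The subscript $\tau\in\{1,2,\dots,\infty\}$ stands for $\sigma_n=\one\{n\ge\tau\}$. Thus
$\cP_\infty$ describes no change and $\cP_1$ an immediate change. Given $\F_n$, the conditional
law of $(\bz_{n+1},\bz_{n+2},\dots)$ lies almost surely in the class of the shifted regime
sequence. We use this whenever a procedure is started after time $0$.

A \emph{rule} is a stopping time with values in $\{1,2,\dots,\infty\}$, possibly randomised by an
independent seed. A \emph{test} may also take the value $0$. A \emph{prior} is a law for $\tau$ on
$\{1,2,\dots,\infty\}$ with $w_n=\Pr(\tau>n)>0$ for all $n$.

\begin{definition}[Performance metrics]
The false-alarm metrics of a rule $T$ are
\[
\ARL(T)=\inf_{\cP_\infty}\E T,\qquad \PFA(T)=\sup_{\cP_\infty}\E[w_T;\,T<\infty].
\]
The delays of Lorden and Pollak are
\[
\ADD(T)=\sup_{\tau<\infty}\sup_{\cP_\tau}\operatorname*{ess\,sup}
\E[T-\tau+1\mid\F_{\tau-1},\,T\ge\tau],
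\]
\[
\CADD(T)=\sup_{\tau<\infty}\sup_{\cP_\tau}\E[T-\tau+1\mid T\ge\tau],
\]
null conditioning events being ignored. For the geometric prior $w_n=(1-p)^n$ with $p>0$,
Shiryaev's delay $\SADD(T)$ is $\E[T-\tau+1\mid T\ge\tau]$ with $\tau$ random. It is maximised over
families $\PP_k\in\cP_k$, $k\le\infty$, in which $\PP_k=\PP_\infty$ on $\F_{k-1}$. Thus
$\SADD\le\CADD\le\ADD$.

For $p\in[0,1)$ and $\gamma>0$, a rule has \emph{level $(p,\gamma)$} if
\[
\ARL(T)\ge\gamma\quad\text{when }p=0,\qquad
\PFA(T)\le(1+p\gamma)^{-1}\quad\text{when }p>0,
\]
the second condition referring to the geometric prior.
\end{definition}

We write $\zeta=1-p$ and $\lambda_p=-\log\zeta$. Time will be measured in units of
\[
\nu=1+2/J .
\]

\subsection{The letter pair}

Let $\bv(\bz)=(1,\bz^\top)^\top$, let $\be$ be the first unit vector of $\R^{s+1}$, and put
\[
\bM_i=\begin{pmatrix}1&\bu_i^\top\\ \bu_i&\bC_i+\bu_i\bu_i^\top\end{pmatrix},\qquad
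\bG=\bM_0^{-1/2}\bM_1\bM_0^{-1/2},\qquad \bg=\bM_0^{1/2}\be .
\]
Decompose $\bg=\bg_1+\dots+\bg_m$ into non-zero eigenvectors of $\bG$ with distinct eigenvalues
$r_1,\dots,r_m\ge0$, so that $m\le s+1$. For each \emph{letter} $j\in[m]=\{1,\dots,m\}$ define
\[
\pi_0(j)=\|\bg_j\|^2,\qquad \pi_1(j)=r_j\pi_0(j),\qquad
L_j(\bz)=\bg_j^\top\bM_0^{-1/2}\bv(\bz).
\]
Set $D_s=\sum_j\pi_1(j)\log r_j$ and $r_{\max}=\max_jr_j$.

Under $\Q_\sigma$, with expectation $\EQ_\sigma$, the letters $a_1,a_2,\dots$ are independent and
$a_n$ has law $\pi_{\sigma_n}$. A \emph{letter rule} or \emph{letter test} is a rule or test for
this sequence. Its metrics are computed with the single law $\Q_\sigma$ in place of $\cP_\sigma$.
This is the classical problem with two known laws.

\subsection{The class of procedures}\label{sec:class}

Extend a function $\psi$ of words of length $n$ to the stream by
\[
\langle\psi\rangle_n=\sum_{a\in[m]^n}\psi(a)\prod_{t=1}^nL_{a_t}(\bz_t).
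\]
Let $S$ be a letter rule or test. Let $c$ be an infinite word drawn from $\Q_\infty$, together
with the seed of $S$, and write $ac$ for the word $a$ followed by $c$. For $n<t\le\infty$ put
\[
F_n(c,t)=\bigl\langle a\mapsto\one\{S(ac)<t\}\bigr\rangle_n .
\]
We average $F_n^2$ in one of two ways, with the observed stream held fixed.

\emph{The prior lift} is defined for every $S$ and every prior. With $\tau$ drawn from the prior
independently of $c$,
\begin{equation}\label{eq:prior}
U_n=\EQ_{c,\tau}\bigl[F_n(c,\tau)^2\mid\tau>n\bigr].
\end{equation}

\emph{The run-length lift} is defined for a non-randomised rule $S$ with $\ARL(S)<\infty$ that
satisfies $S(ac)\le n+S(c)$ for all $n$, all $a\in[m]^n$ and all $c$. It is
\begin{equation}\label{eq:run}
U_n=\frac1{\ARL(S)}\,\EQ_c\sum_{k=1}^{S(c)}F_n(c,n+k)^2 .
\end{equation}
The CUSUM, Shiryaev--Roberts and Shiryaev rules for the letters satisfy the condition, because
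their recursions are monotone and start from the lowest state.

In either case the \emph{lifted rule} with parameter $\rho\in(0,1)$ is
\[
T=\inf\{n\ge1:U_n\ge\rho^2\}.
\]
It is non-randomised even when $S$ is randomised.

\section{The moment description as a finite experiment}\label{sec:finite}

\begin{proposition}[Letter pair]\label{prop:letters}
The vectors $\pi_0,\pi_1$ are probability vectors, and the following hold for $i=0,1$.
\begin{enumerate}
\item[(i)] $\sum_jL_j\equiv1$. If $\bz$ has mean $\bu_i$ and covariance $\preceq\bC_i$, then
$\bigl(\E L_j(\bz)L_k(\bz)\bigr)_{j,k}\preceq\operatorname{diag}\pi_i$.
\item[(ii)] There are distinct points $\by_1,\dots,\by_m\in\R^s$, the same for both $i$, such that
$\sum_j\pi_i(j)\delta_{\by_j}$ has mean $\bu_i$ and covariance $\preceq\bC_i$. The covariance
equals $\bC_i$ when $m=s+1$.
\item[(iii)] $\sum_j\pi_0(j)(r_j-1)^2/(r_j+1)=2/\nu$.
\item[(iv)] If the moments are those of two laws on $s+1$ points with distinct likelihood ratios,
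then these laws are the letter pair.
\end{enumerate}
\end{proposition}

If the numbers $L_j(\bz_n)$ were non-negative, one could draw a letter with these probabilities
and run any letter rule. In general they are signed and unbounded. What remains is a comparison of
second moments.

\begin{proposition}[Lifted statistics]\label{prop:lift}
In both lifts, $U_n=\int F_n^2\,d\mu_n$ for a probability measure $\mu_n$ on pairs $(c,t)$ with
$t>n$. Put $V_n=\int(1-F_n)^2\,d\mu_n$.
\begin{enumerate}
\item[(i)] $\sqrt{U_n}+\sqrt{V_n}\ge1$, and $\E V_n\le\Q_\sigma(S>n)$ on $\cP_\sigma$ for every
$\sigma$.
\item[(ii)] In the prior lift, $w_nU_n$ is a supermartingale on $\cP_\infty$, with initial value
$\EQ_\infty[w_S;\,S<\infty]$.
\item[(iii)] In the run-length lift, $\ARL(S)\,U_n-n$ is a supermartingale on $\cP_\infty$, with
initial value $0$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:finite}.

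\section{Sequential procedures lifted from the letters}\label{sec:main}

\begin{theorem}[The class of lifted rules]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(No rule beats the letters.)} For every rule $T$ there is a letter rule whose law
under each $\Q_\sigma$ is the law of $T$ under a member of $\cP_\sigma$. None of its metrics is
worse than that of $T$.

\item[(b)] \emph{(Every letter rule lifts.)} Let $T$ be either lift of a letter rule $S$, with
parameter $\rho$. For every regime sequence $\sigma$, every $\PP\in\cP_\sigma$ and every $n$,
\begin{equation}\label{eq:tail}
\PP(T>n)\le(1-\rho)^{-2}\,\Q_\sigma(S>n).
\end{equation}
The prior lift has $\PFA(T)\le\rho^{-2}\PFA(S)$. The run-length lift has
$\ARL(T)\ge\rho^2\ARL(S)$.

\item[(c)] \emph{(The constants are sharp.)} Fix a prior and $K_0,K_1>0$. Suppose that for every
description with $s=1$ and every letter rule $S$ there is a rule $T$ with
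\[
\PFA(T)\le K_0\PFA(S),\qquad \sup_{\cP_1}\PP(T>1)\le K_1\Q_1(S>1).
\]
Then $K_0^{-1}+K_1^{-1}\le1$. If $T$ can always be taken non-randomised, then
$K_0^{-1/2}+K_1^{-1/2}\le1$.

\item[(d)] \emph{(Minimax delay, at every level.)} For every $(p,\gamma)$ there is a
non-randomised rule $T^*$ of level $(p,\gamma)$ with the following property. Take any of the
criteria $\ADD$, $\CADD$ and, if $p>0$, $\SADD$. Let $d^*$ be its infimum over all rules of level
$(p,\gamma)$, and $d^\circ$ its infimum over all letter rules of that level. Then
\begin{equation}\label{eq:gap}
d^\circ\le d^*\le\ADD(T^*)\le d^\circ+27\nu ,
\end{equation}
and
\begin{equation}\label{eq:explicit}
\frac{\log(\gamma/\nu)}{D_s+\lambda_p}-11\nu\le d^*\le\ADD(T^*)\le
\frac{\log^+(\gamma/\nu)+\log r_{\max}+\lambda_p}{D_s+\lambda_p}+16\nu .
\end{equation}
For every $\nu>4$ there are a description and a level at which Lorden's criterion has
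$d^*\ge d^\circ+\nu/6$.

\item[(e)] \emph{(The efficiency factor.)} Let the observations be independent, with laws
$f_0,f_1$ that have exactly the given moments and $\Dkl(f_1\Vert f_0)<\infty$. Put
$e^*(s)=D_s/\Dkl(f_1\Vert f_0)$. Then $0<e^*(s)\le1$, and as $\gamma\to\infty$ the delay of $T^*$
is at most $(1+o(1))/e^*(s)$ times the optimal delay for known $f_0,f_1$. Along nested
dictionaries $e^*(s)$ is non-decreasing. It tends to $1$ if the features and the constant span a
dense subspace of $L^2(f_0+f_1)$.
\end{enumerate}
\end{theorem}

The proof occupies Appendix~\ref{app:main}. When $m=s+1$, which is always so for $s=1$, the lower
bounds use only independent observations with exactly the given moments. In that case, admitting
dependence adds at most $27\nu$ to the minimax delay.

Part (b) is not tied to the mean delay. Summing \eqref{eq:tail} against the increments of a
non-decreasing loss $\Psi$ with $\Psi(0)=0$ gives, on $\cP_\tau$,
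\[
\E\Psi\bigl((T-\tau+1)^+\bigr)\le(1-\rho)^{-2}\,\EQ_\tau\Psi\bigl((S-\tau+1)^+\bigr).
\]
Take the expected loss as the risk, averaged or maximised over $\tau$, and let
$\mathcal R^\circ(\alpha)$ be its infimum over letter rules with $\PFA\le\alpha$. By (a) and by (b)
with $\rho=\frac12$, the minimax risk lies between $\mathcal R^\circ(\alpha)$ and
$4\mathcal R^\circ(\alpha/4)$, for every prior and every loss. This covers higher moments,
exponential penalties and the probability of missing a deadline. Since $\sigma$ is arbitrary,
\eqref{eq:tail} also covers transient and intermittent changes.

\begin{remark}[Local limit]
Let the dictionary be bounded. Let $f_1$ run through a family that is differentiable in quadratic
mean at $f_0$, with parameter $\theta\downarrow0$, Fisher information $I$ and
$\Dkl=\frac12\theta^2I+o(\theta^2)$. \citet[Theorem~5.1(e) and its proof]{zab} shows that
$J=\frac12\theta^2I\kappa+o(\theta^2)$ and $e(s)\to\kappa$, where $\kappa$ is the fraction of $I$
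captured by the dictionary. Here $\bG\to\bI$, so all $r_j\to1$. As
$r\log r-r+1\sim(r-1)^2/(r+1)$, Proposition~\ref{prop:letters}(iii) gives $D_s\sim2/\nu\sim J$.
Hence $e^*(s)\to\kappa$ as well: locally, nothing is lost by not knowing $f_0$.
\end{remark}

\begin{example}[Three points: an unbounded gain]\label{ex:three}
On $\{0,1,2\}$ let $f_0=(\frac34-\eps,\frac14,\eps)$ and $f_1=(\frac14,\frac12,\frac14)$, with
$0<\eps<\frac18$ and dictionary $\{x,x^2\}$. By Proposition~\ref{prop:letters}(iv), $e^*(2)=1$.
The dictionary and the constant span all functions, so $\Lambda$ is a positive multiple of
$h=(f_1-f_0)/(f_1+f_0)$ \citep[Proposition~3.1(ii)]{zab}. Write $\theta_0\Lambda=th$. Since
$h(1)=\frac13$, the equation for $\theta_0$ forces $\frac14e^{t/3}\le1$. Therefore
$\theta_0\E_{f_1}\Lambda\le t\le3\log4$. The divergence tends to infinity as $\eps\downarrow0$, so
$e(2)\to0$.
\end{example}

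\begin{example}[Mean shift in martingale noise]\label{ex:shift}
Let $x_n=\mu\one\{n\ge\tau\}+\xi_n$ with $\mu>0$, where the $\xi_n$ are martingale differences of
conditional variance at most $1$, and take $\varphi_1(x)=x$. With $b=\sqrt{4+\mu^2}$, the letters
are the points $(\mu\pm b)/2$, and $\pi_1(\pm)=\pi_0(\mp)=\frac12(1\pm\mu/b)$. Hence
\[
D_1=\frac{2\mu}{\sqrt{4+\mu^2}}\operatorname{arsinh}\frac\mu2,\qquad \nu=1+\frac4{\mu^2}.
\]
For Gaussian noise and $\mu=\frac12$ this gives $e^*(1)\approx0.960$, whereas $e(1)=1$. By
\eqref{eq:explicit}, no rule that uses only the moments has a better worst case. When $\theta_0$
is available the two constructions can be combined. In Step~3 of the proof of (d), stop each test
also when $\sum(\theta_0\Lambda+\lambda_p)$ reaches $\log(2\gamma/\nu)$, and halve the size of the
lifted test. For that pair $(f_0,f_1)$ the level is kept, and the efficiency factor is at least
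$\max\{e(s),e^*(s)\}$.
\end{example}

\section{Open questions}

\emph{Randomised lifts.} With equal constants, Theorem~\ref{thm:main}(b),(c) shows that the best
value is $4$ without randomisation and lies in $[2,4]$ with it. The exact randomised trade-off is
not determined here.

\emph{Computation.} For a recursive letter rule, the words in $F_n$ can be grouped by the state
they lead to. It is open whether a lift with universal constants can be run on a state of fixed
dimension.

\emph{More than two regimes.} Three moment matrices cannot in general be diagonalised together.
We do not know whether a single finite experiment still governs that problem.

\begin{thebibliography}{99}
\bibitem[Bach(2026)]{bach} F.~Bach. A spectral framework for closed-form relative density
estimation. arXiv:2605.10668, 2026.
\bibitem[Cooper and Meyn(2026)]{cooper} A.~Cooper and S.~Meyn. Quickest change detection using
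mismatched CUSUM. arXiv:2409.07948, version of August 2026.
\bibitem[Lai(1998)]{lai} T.~L. Lai. Information bounds and quick detection of parameter changes in
stochastic systems. \emph{IEEE Trans. Inform. Theory} 44:2917--2929, 1998.
\bibitem[Liang and Veeravalli(2021)]{liang} Y.~Liang and V.~V. Veeravalli. Non-parametric quickest
mean change detection. arXiv:2108.11348, 2021.
\bibitem[Lorden(1971)]{lorden} G.~Lorden. Procedures for reacting to a change in distribution.
\emph{Ann. Math. Statist.} 42:1897--1908, 1971.
\bibitem[Magesh et~al.(2022)]{magesh} A.~Magesh, Z.~Sun, V.~V. Veeravalli and S.~Zou. Robust
multi-hypothesis testing with moment-constrained uncertainty sets. arXiv:2210.12869, 2022.
\bibitem[Matsumoto(2013)]{matsumoto} K.~Matsumoto. A new quantum version of $f$-divergence.
arXiv:1311.4722, 2013.
\bibitem[Molloy and Ford(2017)]{molloy} T.~L. Molloy and J.~J. Ford. Misspecified and
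asymptotically minimax robust quickest change detection. \emph{IEEE Trans. Signal Process.}
65:5730--5742, 2017.
\bibitem[Mossel et~al.(2010)]{moo} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of
functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171:295--341, 2010.
\bibitem[Nishiyama and Sason(2020)]{nishiyama} T.~Nishiyama and I.~Sason. On relations between the
relative entropy and $\chi^2$-divergence, generalizations and applications. \emph{Entropy}
22:563, 2020.
\bibitem[Pandit and Meyn(2006)]{pandit} C.~Pandit and S.~Meyn. Worst-case large-deviation
asymptotics with application to queueing and information theory. \emph{Stochastic Process. Appl.}
116:724--756, 2006.
\bibitem[Pollak(1985)]{pollak} M.~Pollak. Optimal detection of a change in distribution.
\emph{Ann. Statist.} 13:206--227, 1985.
\bibitem[Ram and Ramdas(2026)]{ram} A.~Ram and A.~Ramdas. Asymptotically optimal sequential change
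detection for bounded means. arXiv:2602.05272, 2026.
\bibitem[Ramdas et~al.(2020)]{rrlk} A.~Ramdas, J.~Ruf, M.~Larsson and W.~Koolen. Admissible
anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.
\bibitem[Shin et~al.(2023)]{shin} J.~Shin, A.~Ramdas and A.~Rinaldo. E-detectors: a nonparametric
framework for sequential change detection. \emph{New England J. Statist. Data Sci.}, 2023.
\bibitem[Shiryaev(1963)]{shiryaev} A.~N. Shiryaev. On optimum methods in quickest detection
problems. \emph{Theory Probab. Appl.} 8:22--46, 1963.
\bibitem[Tartakovsky et~al.(2014)]{tnb} A.~Tartakovsky, I.~Nikiforov and M.~Basseville.
\emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.
\bibitem[Unnikrishnan et~al.(2011)]{uvm} J.~Unnikrishnan, V.~V. Veeravalli and S.~P. Meyn. Minimax
robust quickest change detection. \emph{IEEE Trans. Inform. Theory} 57:1604--1614, 2011.
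\bibitem[Zabolotnii(2026)]{zab} S.~Zabolotnii. Generalized stochastic approximation of the
log-likelihood ratio for robust sequential change-point detection. arXiv:2605.23419, 2026 (the
revision that replaces versions 1--3).
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:finite}}\label{app:finite}

\subsubsection{Proof of Proposition~\ref{prop:letters}}

The $\bg_j$ are orthogonal. Write $\bG_0=\bI$ and $\bG_1=\bG$, so that
$\bM_i=\bM_0^{1/2}\bG_i\bM_0^{1/2}$ and
\begin{equation}\label{eq:diag}
\bG_i\bg_j=\frac{\pi_i(j)}{\pi_0(j)}\bg_j,\qquad
\bg_j^\top\bG_i\bg_k=\pi_i(j)\one\{j=k\}.
\end{equation}
In particular $\sum_j\pi_i(j)=\bg^\top\bG_i\bg=\be^\top\bM_i\be=1$.

(i) We have $\sum_jL_j=\be^\top\bv=1$. The moment conditions give $\E\bv\bv^\top\preceq\bM_i$, and
the matrix inequality follows from \eqref{eq:diag}.

(ii) The vector $\bM_0^{1/2}\bg_j/\pi_0(j)$ has first coordinate $\bg^\top\bg_j/\pi_0(j)=1$, so it
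equals $\bv(\by_j)$ for some $\by_j$. The points are distinct because
$L_k(\by_j)=\one\{j=k\}$. By \eqref{eq:diag},
\[
\sum_j\pi_i(j)\bv(\by_j)=\bM_0^{1/2}\bG_i\bg=\bM_i\be=\bv(\bu_i),
\]
\[
\sum_j\pi_i(j)\bv(\by_j)\bv(\by_j)^\top
=\bM_0^{1/2}\Bigl(\sum_j\frac{\pi_i(j)}{\pi_0(j)}\,
\frac{\bg_j\bg_j^\top}{\|\bg_j\|^2}\Bigr)\bM_0^{1/2}\preceq\bM_i .
\]
The inequality holds because the sum in parentheses consists of $m$ of the $s+1$ terms of a
spectral decomposition of $\bG_i\succeq0$. It is an equality when $m=s+1$. As $\bu_0\ne\bu_1$, we
also get $\pi_0\ne\pi_1$, hence $m\ge2$ and $D_s>0$.

(iii) The sum equals
$\bg^\top(\bG-\bI)(\bG+\bI)^{-1}(\bG-\bI)\bg=\mathbf d^\top(\bM_0+\bM_1)^{-1}\mathbf d$, where
$\mathbf d=(\bM_1-\bM_0)\be=(0,\bY^\top)^\top$. The Schur complement of the first entry of
$\bM_0+\bM_1$ is $\bC_0+\bC_1+\frac12\bY\bY^\top$. By the Sherman--Morrison formula the sum is
$J/(1+J/2)=2/\nu$.

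(iv) Let the laws put masses $q_i(j)$ at points $\by_j$. The $s+1$ vectors
$\sqrt{q_0(j)}\,\bM_0^{-1/2}\bv(\by_j)$ have outer products summing to $\bI$, so they are
orthonormal. They are then eigenvectors of $\bG$ with eigenvalues $q_1(j)/q_0(j)$. The vectors
$q_0(j)\bM_0^{-1/2}\bv(\by_j)$ sum to $\bg$ and have squared norms $q_0(j)$, so they are the
$\bg_j$. \qed

\subsubsection{Proof of Proposition~\ref{prop:lift}}

For $\psi$ on $[m]^{n+1}$ we have
$\langle\psi\rangle_{n+1}=\sum_j\langle\psi(\,\cdot\,j)\rangle_nL_j(\bz_{n+1})$, with
$\F_n$-measurable coefficients. Apply Proposition~\ref{prop:letters}(i) to the conditional law of
$\bz_{n+1}$. On $\cP_\sigma$ this gives
\begin{equation}\label{eq:step}
\E\bigl[\langle\psi\rangle_{n+1}^2\mid\F_n\bigr]\le
\sum_j\pi_{\sigma_{n+1}}(j)\,\langle\psi(\,\cdot\,j)\rangle_n^2 .
\end{equation}
By induction, $\E\langle\psi\rangle_n^2\le\EQ_\sigma\psi(a_1,\dots,a_n)^2$ for every $\psi$ on
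$[m]^n$. Also $\langle1\rangle_n=1$. All the $|F_n(c,t)|$ are bounded by the square-integrable
variable $\sum_a|\prod_kL_{a_k}(\bz_k)|$, which justifies the exchanges of integrals below.

(i) The first claim is the triangle inequality for $1=F_n+(1-F_n)$ in $L^2(\mu_n)$. Next,
$1-F_n(c,t)$ is the extension of $a\mapsto\one\{S(ac)\ge t\}$. As $t>n$,
\[
\E\bigl(1-F_n(c,t)\bigr)^2\le
\sum_{a\in[m]^n}\one\{S(ac)>n\}\prod_{k\le n}\pi_{\sigma_k}(a_k).
\]
Since $S$ is a stopping time, the right side depends on $c$ only through the seed. In
\eqref{eq:prior} the seed keeps its law under $\mu_n$, and in \eqref{eq:run} there is no seed.
Integration gives $\E V_n\le\Q_\sigma(S>n)$.

(ii) On $\cP_\infty$ and for $t>n+1$, inequality \eqref{eq:step} reads
\begin{equation}\label{eq:null}
\E\bigl[F_{n+1}(c,t)^2\mid\F_n\bigr]\le\sum_j\pi_0(j)F_n(jc,t)^2 .
\end{equation}
If $j$ is drawn from $\pi_0$, then $jc$ has the law of $c$. Therefore
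\[
\E[w_{n+1}U_{n+1}\mid\F_n]\le\EQ_{c,\tau}\bigl[F_n(c,\tau)^2;\,\tau>n+1\bigr]\le w_nU_n .
\]
Finally $w_0U_0=\Pr(S(c)<\tau)=\EQ_\infty[w_S;\,S<\infty]$.

(iii) Put $A=\ARL(S)$. If $t>n+S(c)$, then $S(ac)<t$ for all $a\in[m]^n$, so $F_n(c,t)=1$. Hence
\[
A(1-U_n)=\EQ_c\sum_{n<t<\infty}\bigl(1-F_n(c,t)^2\bigr),
\]
and the sum has at most $S(c)$ non-zero terms. By \eqref{eq:null},
\[
\E[A(1-U_{n+1})\mid\F_n]\ge\EQ_c\sum_{n+1<t<\infty}\bigl(1-F_n(c,t)^2\bigr)\ge A(1-U_n)-1 ,
\]
because the omitted term is at most $1$. Lastly $F_0(c,k)=0$ for $k\le S(c)$, so $U_0=0$. \qed

\subsection{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(a) Restriction.}
Run $T$ on the stream $\bz_n=\by_{a_n}$. By Proposition~\ref{prop:letters}(ii), the law of this
stream under $\Q_\sigma$ belongs to $\cP_\sigma$, and it generates the same filtration as the
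letters.

\paragraph{(b) Lifting.}
For $n=0$, \eqref{eq:tail} is trivial. For $n\ge1$, the event $T>n$ implies $U_n<\rho^2$, hence
$V_n>(1-\rho)^2$. Markov's inequality and Proposition~\ref{prop:lift}(i) give \eqref{eq:tail}.

In the prior lift, optional stopping of the non-negative supermartingale $w_nU_n$ gives, on
$\cP_\infty$,
\begin{equation}\label{eq:ville}
\rho^2\,\E[w_T;\,T<\infty]\le\E[w_TU_T;\,T<\infty]\le\EQ_\infty[w_S;\,S<\infty].
\end{equation}
In the run-length lift, Proposition~\ref{prop:lift}(iii) gives
\[
\E[T\wedge n]\ge\ARL(S)\,\E U_{T\wedge n}\ge\rho^2\ARL(S)\,\PP(T\le n).
\]
If $T<\infty$ almost surely, let $n\to\infty$. Otherwise $\E T=\infty$.

\paragraph{(c) Sharpness.}
For $0<\eps<\frac12$ take $u_0=\eps$, $u_1=1-\eps$ and $C_0=C_1=C=\eps(1-\eps)$. By
Proposition~\ref{prop:letters}(iv) the letter pair is Bernoulli$(\eps)$ against
Bernoulli$(1-\eps)$. Let $S=1$ if the first outcome is a one, and $S=\infty$ otherwise. Then
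$\PFA(S)=w_1\eps$ and $\Q_1(S>1)=\eps$.

Fix $t\in(0,1)$ and let $\eps$ be small. The law on the two points $t$ and $u_i-C/(t-u_i)$ with
mass $C/\{C+(t-u_i)^2\}$ at $t$ has mean $u_i$ and variance $C$. Let $\delta_\eps$ be the
probability that $T=1$ when $z_1=t$. Independent sampling from these two laws gives
\[
\frac{\delta_\eps C}{C+(t-\eps)^2}\le K_0\eps,\qquad
\frac{(1-\delta_\eps)C}{C+(1-\eps-t)^2}\le K_1\eps .
\]
A limit point $\delta$ of $\delta_\eps$ as $\eps\downarrow0$ satisfies $\delta\le K_0t^2$ and
$1-\delta\le K_1(1-t)^2$. Adding these at $t=K_1/(K_0+K_1)$ gives $K_0^{-1}+K_1^{-1}\le1$. For
non-randomised rules $\delta\in\{0,1\}$. Then no $t\in(0,1)$ satisfies
$1-K_1^{-1/2}<t<K_0^{-1/2}$, which means $K_0^{-1/2}+K_1^{-1/2}\le1$.

\paragraph{(d) Minimax delay.}
The \emph{size} of a test $N$ is $\alpha(N)=\sup_{\cP_\infty}\E[\zeta^N;\,N<\infty]$, and its
\emph{mean} is $\sup_{\cP_1}\E N$. For letter tests these are computed under $\Q_\infty$ and
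$\Q_1$. For $\alpha>0$, let $\cV(\alpha)$ be the infimum of the means of letter tests of size at
most $\alpha$. We prove
\begin{equation}\label{eq:sandwich}
\ADD(T^*)\le\cV(\nu/\gamma)+16\nu,\qquad d^\circ\ge\cV(\nu/\gamma)-11\nu ,
\end{equation}
the first bound in Steps 1--3 and the second in Steps 4--6. Together with (a), this gives
\eqref{eq:gap}.

\emph{Step 1: auxiliary tests.} By Proposition~\ref{prop:letters}(iii),
\[
1-\sum_j\sqrt{\pi_0(j)\pi_1(j)}
=\frac12\sum_j\pi_0(j)\frac{(r_j-1)^2}{(\sqrt{r_j}+1)^2}\ge\frac1{2\nu}.
\]
For $A\ge1$ let $N_A=\inf\{n\ge1:r_{a_1}\cdots r_{a_n}\ge A\}$. Ville's inequality gives
$\Q_\infty(N_A<\infty)\le1/A$. Markov's inequality for $(r_{a_1}\cdots r_{a_n})^{-1/2}$ gives
$\Q_1(N_A>n)\le\sqrt A\,e^{-n/(2\nu)}$. For $K\ge1$, comparison with an integral and $\nu\ge1$ give
\[
\sum_{n\ge0}\min\{1,Ke^{-n/(2\nu)}\}\le1+2\nu(\log K+1)\le\nu(2\log K+3).
\]
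Thus
\begin{equation}\label{eq:crude}
\EQ_1N_A\le\nu(\log A+3).
\end{equation}
For $\eps\in(0,1]$, let $T^\eps$ be the prior lift of $N_{4/\eps}$ with $w_n\equiv1$ and
$\rho=\frac12$. By (b) and the same sum with $K=8/\sqrt\eps$,
\begin{equation}\label{eq:aux}
\sup_{\cP_\infty}\PP(T^\eps<\infty)\le\eps,\qquad
\sup_{\cP_1}\E T^\eps\le\nu\{\log(1/\eps)+8\}.
\end{equation}

\emph{Step 2: a lift that keeps the size.} Let $N$ be a letter test of size $\alpha$. Form $U_n$
and $V_n$ from $N$ by the prior lift with $w_n=\zeta^n$. For $k\ge2$ put
\[
t_k=\inf\{n\ge0:U_n\ge4^{-k}\},\qquad \eps_k=2^{1-3k}.
\]
At time $t_k$ start a copy of $T^{\eps_k}$ on the later observations. Let $N'\ge1$ be the first
time at which one of these copies stops.

As in \eqref{eq:ville}, $\E[\zeta^{t_k};\,t_k<\infty]\le4^k\alpha$ on $\cP_\infty$. By
\eqref{eq:aux}, the size of $N'$ is at most $\sum_{k\ge2}4^k\alpha\eps_k=\alpha$.

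For the mean we use the inequality
\begin{equation}\label{eq:dyadic}
1\le V_n+\min\{1,2\sqrt{U_n}\}\le V_n+\sum_{k\ge2}2^{1-k}\one\{t_k\le n\}.
\end{equation}
Its first half follows from $\sqrt{U_n}+\sqrt{V_n}\ge1$. For the second half assume $U_n>0$, and
let $l$ be the least $k\ge2$ with $U_n\ge4^{-k}$. The sum is then at least $2^{2-l}$. This equals
$1$ if $l=2$, and exceeds $2\sqrt{U_n}$ if $l>2$.

Sum \eqref{eq:dyadic} over $0\le n<N'$. The number of $n$ with $t_k\le n<N'$ is at most the running
time of the $k$th copy. On $\cP_1$, Proposition~\ref{prop:lift}(i) and \eqref{eq:aux} give
\[
\E N'\le\EQ_1N+\nu\sum_{k\ge2}2^{1-k}\{(3k-1)\log2+8\}=\EQ_1N+(8\log2+8)\nu .
\]
Since $8\log2+8<14$, we can fix a non-randomised test $N'\ge1$ of size at most $\nu/\gamma$ and
mean at most $\cV(\nu/\gamma)+14\nu$.

\emph{Step 3: the rule $T^*$.} Put $b=\lceil\nu\rceil\le2\nu$. For $i\ge1$ let $N'_i$ be $N'$
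applied to the observations after time $ib$, and let $T^*=\inf_{i\ge1}(ib+N'_i)$. If $T^*$ is
finite, the infimum is attained at some $i$ with $ib<T^*$. So on $\cP_\infty$,
\[
\E[\zeta^{T^*};\,T^*<\infty]\le\frac\nu\gamma\sum_{i\ge1}\zeta^{ib}\PP(T^*>ib)
\le\frac1\gamma\sum_{n\ge0}\zeta^n\PP(T^*>n),
\]
where the last step uses $\nu\le b$ and that the summands do not increase. For $p=0$ this gives
$\E T^*\ge\gamma$. For $p>0$, call the left side $x$. The right side is $(1-x)/(p\gamma)$, so
$x\le(1+p\gamma)^{-1}$. Thus $T^*$ has level $(p,\gamma)$.

For any change time $\tau$, some $ib$ with $i\ge1$ lies in $[\tau-1,\tau-1+b]$. That copy sees only
post-change observations, and $T^*-\tau+1\le b+N'_i$. This proves the first bound in
\eqref{eq:sandwich}.

\emph{Step 4: a Lagrangian.} The function $\cV$ is finite by \eqref{eq:crude}, non-increasing, and
convex because tests can be mixed. Let $-\beta\le0$ be a subgradient at $\nu/\gamma$. For $y\ge0$
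put $W(y)=\inf_N\{\EQ_1N+y\,\alpha(N)\}$, the infimum being over letter tests. Then
\begin{equation}\label{eq:dual}
W(\beta)\ge\cV(\nu/\gamma)+\beta\nu/\gamma .
\end{equation}
The function $W$ is non-decreasing, and $0\le W(y)\le y$ because $N=0$ is allowed. Following a test
by $N_A$ gives
\begin{equation}\label{eq:lip}
W(Ay)\le W(y)+\nu(\log A+3),\qquad A\ge1 .
\end{equation}
One may also read a letter $j$ and then use a nearly optimal test for the multiplier $\zeta y/r_j$,
never stopping if $r_j=0$. This gives $W(y)\le1+\sum_{j:r_j>0}\pi_1(j)W(\zeta y/r_j)$.

Define $H(0)=0$ and $H(x)=xW(\beta\nu/x)$ for $x>0$. Then $0\le H\le\beta\nu$. On $(0,\infty)$ it
is an infimum of affine functions, so $H$ is concave on $[0,\infty)$. For a function $\psi$ on
$[0,\infty)$ write
\[
\mathcal K\psi(x)=\zeta\sum_j\pi_0(j)\,\psi(xr_j/\zeta).
\]
The one-letter inequality becomes $\mathcal KH(x)\ge H(x)-x$. For $x\ge1$ and $y=\beta\nu/x$,
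concavity and two uses of \eqref{eq:lip} give
\begin{align*}
H(x)-H(x-1)&\ge\frac{H(2x)-H(x)}x=W(y/2)-\{W(y)-W(y/2)\}\\
&\ge W(\beta)-\nu\{\log^+(2x/\nu)+3\}-\nu(\log2+3).
\end{align*}
As $6+2\log2<8$, we obtain
\begin{equation}\label{eq:driftH}
\mathcal KH(x)-H(x-1)\ge W(\beta)-x-\nu\{8+\log^+(x/\nu)\},\qquad x\ge1 .
\end{equation}

\emph{Step 5: removing the logarithm.} Let $\chi(x)=\sqrt{1+x/\nu}-1$. For $x\ge1$ put
$v=\sqrt{1+x/\nu}$, $\eta=1-v^{-2}$ and $\xi_j=1+\eta(r_j-1)$. Then
$\chi(xr_j)=v\sqrt{\xi_j}-1$ and $\sum_j\pi_0(j)\xi_j=1$. Since $(1+\sqrt{\xi_j})^2\le4(1+r_j)$,
Proposition~\ref{prop:letters}(iii) gives
\[
1-\sum_j\pi_0(j)\sqrt{\xi_j}
=\frac12\sum_j\pi_0(j)\frac{\eta^2(r_j-1)^2}{(1+\sqrt{\xi_j})^2}\ge\frac{\eta^2}{4\nu}.
\]
The function $\chi$ is concave with $\chi(0)=0$, so $\zeta\chi(x/\zeta)\le\chi(x)$. Its slope is at
most $1/(2\nu)$. Hence
\[
\mathcal K\chi(x)\le\chi(x)-\frac{v\eta^2}{4\nu}\le\chi(x-1)+\frac{2-v\eta^2}{4\nu}.
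\]
Moreover $\log^+(x/\nu)\le1+v\eta^2$. This is trivial for $x\le\nu$. For $x>\nu$ we have
$v>\sqrt2$, so $v\eta^2\ge v-2/v\ge v-\sqrt2$, while $\log(x/\nu)\le2\log v\le v-2+2\log2$; and
$\sqrt2-2+2\log2<1$. Therefore
\[
4\nu^2\{\mathcal K\chi(x)-\chi(x-1)\}\le\nu\{3-\log^+(x/\nu)\}.
\]
Subtract this from \eqref{eq:driftH}. The function $\Gamma=H-4\nu^2\chi$ satisfies $\Gamma(0)=0$,
$\Gamma\le\beta\nu$ and
\begin{equation}\label{eq:drift}
\mathcal K\Gamma(x)-\Gamma(x-1)\ge W(\beta)-11\nu-x,\qquad x\ge1 .
\end{equation}

\emph{Step 6: the lower bound.} Let $S$ be a letter rule of level $(p,\gamma)$. Put $R_0=0$ and
$R_{n+1}=(1+R_n)r_{a_{n+1}}/\zeta$, so that
$\zeta^n(1+R_n)=\sum_{\tau=1}^{n+1}\zeta^{\tau-1}\prod_{t=\tau}^nr_{a_t}$. For $k\ge1$, a change of
measure gives
\begin{align*}
A_k&:=\EQ_\infty\sum_{n<S\wedge k}\zeta^n=\sum_{\tau\le k}\zeta^{\tau-1}\Q_\tau(S\ge\tau),\\
B_k&:=\EQ_\infty\sum_{n<S\wedge k}\zeta^n(1+R_n)
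=\sum_{\tau\le k}\zeta^{\tau-1}\EQ_\tau\bigl((S\wedge k)-\tau+1\bigr)^+ .
\end{align*}
Hence $B_k/A_k\le\CADD(S)\le\ADD(S)$, and $B_k/A_k\to\SADD(S)$ if $p>0$.

Apply \eqref{eq:drift} at $x=1+R_n$, multiply by $\zeta^n$ and sum over $n<S\wedge k$. After taking
expectations the left side telescopes, and
\[
\beta\nu\,\EQ_\infty\zeta^{S\wedge k}\ge\EQ_\infty\bigl[\zeta^{S\wedge k}\Gamma(R_{S\wedge k})\bigr]
\ge\{W(\beta)-11\nu\}A_k-B_k .
\]
As $k\to\infty$, the ratio $\EQ_\infty\zeta^{S\wedge k}/A_k$ tends to $1/\ARL(S)$ if $p=0$, and to
$p\,\PFA(S)/\{1-\PFA(S)\}$ if $p>0$. Both limits are at most $1/\gamma$. So each criterion is at
least $W(\beta)-\beta\nu/\gamma-11\nu$. By \eqref{eq:dual}, this proves the second bound in
\eqref{eq:sandwich}.

\emph{Step 7: the explicit form.} Under $\Q_1$ the walk $X_n=\sum_{t\le n}(\log r_{a_t}+\lambda_p)$
has bounded steps of mean $D_s+\lambda_p>0$. For a letter test $N$ of finite mean, a change of
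measure, Jensen's inequality and Wald's identity give
\[
\alpha(N)\ge\EQ_1e^{-X_N}\ge\exp\{-(D_s+\lambda_p)\EQ_1N\}.
\]
Conversely, let $N$ be the first $n\ge0$ with $X_n\ge\log(1/\alpha)$. Its size is
$\EQ_1e^{-X_N}\le\alpha$, and $X_N\le\log^+(1/\alpha)+\log r_{\max}+\lambda_p$. By Wald's identity,
\[
\frac{\log(1/\alpha)}{D_s+\lambda_p}\le\cV(\alpha)\le
\frac{\log^+(1/\alpha)+\log r_{\max}+\lambda_p}{D_s+\lambda_p}.
\]
With \eqref{eq:sandwich}, this is \eqref{eq:explicit}.

\emph{Step 8: a gap of order $\nu$.} Fix $n_0>4$. On the points $(0,0)$, $(1,0)$, $(1,1)$ of $\R^2$
take
\[
\pi_0=(n_0-4,\,3,\,1)/n_0,\qquad \pi_1=(n_0-4,\,1,\,3)/n_0 .
\]
By Proposition~\ref{prop:letters}(iv) and (iii), this is the letter pair of its own moments, and
$\nu=n_0$. Stopping at the first occurrence of $(1,1)$ has $\ARL=\nu$ and $\ADD=\nu/3$. So
$d^\circ\le\nu/3$ at level $(0,\nu)$.

A second pair has the same moments. Both of its laws put mass $1-4/\nu$ at $(0,0)$ and $3/\nu$ at
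$(1,\frac12)$. The remaining mass $1/\nu$ is at $(1,-\frac12)$ before the change and at
$(1,\frac32)$ after it. Call these last two points \emph{revealing}, and sample independently from
this pair.

Let $T$ have $\ARL(T)\ge\nu$ and $\ADD(T)=d$. Let $E_0$ be the sure event and $E_k$ the event that
$\bz_k$ is revealing. Observations that are not revealing have the same probabilities in both
regimes. Comparison with a change at time $k+1$ therefore gives
\[
\sum_{n\ge k}\PP_\infty\bigl(E_k,\ T>n,\ \text{none of }\bz_{k+1},\dots,\bz_n\text{ is revealing}\bigr)
\le d\,\PP_\infty(E_k,\,T>k).
\]
Classify each $n<l$ by the last $k\le n$ at which $E_k$ occurs. Since
$\PP_\infty(E_k,T>k)\le\nu^{-1}\PP_\infty(T>k-1)$ for $k\ge1$,
\[
\E_\infty[T\wedge l]\le d\sum_{k<l}\PP_\infty(E_k,\,T>k)\le d\bigl(1+\nu^{-1}\E_\infty[T\wedge l]\bigr).
\]
Let $l\to\infty$ and use $\E_\infty T\ge\nu$. This gives $d\ge\nu/2$, so $d^*-d^\circ\ge\nu/6$.

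\paragraph{(e) Efficiency.}
The least-squares representation used here is that of \citet{bach}. We include the argument because
the likelihood ratio need not be bounded. For $t>0$ let $\omega_s(t)$ be the minimum of
\[
\E_{f_1}(1-\psi)^2+t\,\E_{f_0}\psi^2
\]
over the span of $1,\varphi_1,\dots,\varphi_s$, and let $\omega_\infty(t)$ be the minimum over
$L^2(f_0+f_1)$. For $\psi=\mathbf k^\top\bM_0^{-1/2}\bv(\boldsymbol\varphi)$ the objective is
$(\bg-\mathbf k)^\top\bG(\bg-\mathbf k)+t\|\mathbf k\|^2$. Minimising in $\mathbf k$ in the first
case and pointwise in the second gives
\[
\omega_s(t)=\sum_j\pi_1(j)\frac t{t+r_j},\qquad
\omega_\infty(t)=\E_{f_1}\frac t{t+f_1/f_0}.
\]
Now $\log r=\int_0^\infty\{(t+1)^{-1}-(t+r)^{-1}\}\,dt$, with an integrand of constant sign, and
$\E_{f_1}|\log(f_1/f_0)|<\infty$. By Fubini's theorem,
\[
D_s=\int_0^\infty\Bigl(\frac t{t+1}-\omega_s(t)\Bigr)\frac{dt}t,\qquad
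\Dkl(f_1\Vert f_0)=\int_0^\infty\Bigl(\frac t{t+1}-\omega_\infty(t)\Bigr)\frac{dt}t .
\]
The best constant $\psi$ has value $t/(t+1)$, so $t/(t+1)\ge\omega_s\ge\omega_\infty$. Along nested
dictionaries $\omega_s$ does not increase, and it tends to $\omega_\infty$ when the span is dense.
This gives $e^*(s)\le1$ and the monotonicity, and the limit follows by monotone convergence.

For known $f_0,f_1$ and fixed $p$, every rule of level $(p,\gamma)$ has delay at least
$(1+o(1))\log\gamma/\{\Dkl(f_1\Vert f_0)+\lambda_p\}$ as $\gamma\to\infty$. For $p=0$ this is due to
\citet{lorden} and \citet{lai}; for $p>0$ see \citet{tnb}. By \eqref{eq:explicit}, the ratio of the
delay of $T^*$ to the optimum is at most
\[
(1+o(1))\,\frac{\Dkl(f_1\Vert f_0)+\lambda_p}{D_s+\lambda_p}\le\frac{1+o(1)}{e^*(s)} .
\]
\qed

\end{document}
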